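# On the Finite-Sample Limits of the Likelihood Approach for Monte Carlo Integration

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ independent draws are taken from $m$ distributions with known normalizing constants, and that the baseline measure is treated as the unknown parameter. Tan showed that maximum likelihood over measures on the sample attains the optimal control variate variance asymptotically. We determine how much of this optimality can hold at a finite sample size. The benchmark is the local error, the two-point Hellinger bound at the true measure. If mass is allowed outside the sample, then with probability at least .9 the likelihood estimator errs by at most $3.5m+8$ times the local error, for every design, integrable integrand, and sample size. No estimator improves the order of this factor in the worst case: for every $m\ge4$ and every allocation of the draws, there is a problem on which all estimators lose a factor proportional to $m$. With the restriction to the sample, the factor can be of order $n$ for two samplers, as it can for the regression estimator. The upper bound rests on a Wilks-type inequality that is free of $n$ and needs only first moments.

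KEY WORDS: Control variate; Empirical likelihood; Hellinger modulus; Lower bound; Stratified sampling.

## 1. INTRODUCTION

Let $\mu_0$ be a measure on a state space $\mathcal X$, and suppose that $Z=\int q\,d\mu_0$ is wanted for an integrable function $q$. Let $q_1,\dots,q_m$ be probability densities with respect to $\mu_0$, and take $n_j\ge1$ draws from the $j$th, all independently. Write $x_1,\dots,x_n$ for the pooled sample and $q_*=\sum_j n_jq_j/n$, assumed positive on $\mathcal X$. Kong, McCullagh, Meng, Nicolae, and Tan (2003) made this a statistical problem by treating the functions as known and the measure as unknown. Because each $q_j$ integrates to 1, the measure lies in a linear submodel.

Tan (2004) studied maximum likelihood in this submodel. Two examples in his appendix show that the maximum may fail to exist, or may put mass on points that were never drawn. He therefore maximized over measures on the sample, which gives

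$$\frac1n\sum_{i=1}^n\frac{q(x_i)}{q_*(x_i)+\hat\zeta^\top\mathbf g(x_i)}.\tag{1}$$

Here $\mathbf g=(q_2-q_1,\dots,q_m-q_1)^\top$, and $\hat\zeta$ maximizes the product of the denominators subject to each being positive. We call (1) the *restricted* estimator. Tan proved that it is equivalent to first order to the regression estimator of Owen and Zhou (2000), and that it attains asymptotically the least variance in a large class of unbiased estimators.

Those results concern a fixed design as $n\to\infty$. We ask how close to optimal an estimator can be for all designs and sample sizes. An estimator may use the labeled draws and complete knowledge of the functions, but not the measure.

The benchmark is the *local error* $\omega(1)$ of Section 2. Up to absolute constants, it is the smallest median length that a valid 90% interval can have at the true measure. For bounded $q/q_*$ and large $n$, it is within a factor of 3 of Tan's standard error whenever the latter is positive. The *loss factor* of an estimator is the least $R$ such that, at every measure in the submodel, its error is at most $R\,\omega(1)$ with probability at least .9. We prove three results.

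(I) For every $n\ge12$ there is a problem with two samplers and three states on which the restricted and regression estimators have loss factor at least $n/18$ (Sec. 2).

(II) The likelihood estimator that may place mass outside the sample has loss factor at most $3.5m+8$ on every problem. Under Tan's assumptions, it equals (1) with probability tending to 1 (Sec. 3).

(III) For every $m\ge4$ and every $n_1,\dots,n_m$, there is a problem with at most $10m^2$ states on which every estimator has loss factor at least $cm$, for an absolute constant $c>0$ (Sec. 4).

Thus the best worst-case loss factor has order $m$, and unrestricted maximum likelihood attains it.

Portier and Segers (2019) and Wang and Peng (2023) extended the asymptotic theory of the regression and restricted estimators to growing numbers of control variates, under leverage or eigenvalue conditions. Micaletto (2026) gave finite-sample bounds for the different problem in which the normalizing constants are unknown. Likelihoods with mass outside the sample were studied by Honda and Takemura (2010), by Grendár and Špitalský (2017), and, for an importance weight constraint, by Karampatziakis, Langford, and Mineiro (2020). Shekhar and Ramdas (2023) compared intervals for a bounded mean with lower bounds that depend on the distribution.

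The Hellinger modulus is due to Donoho and Liu (1991). For linear functionals on convex models, its *largest* value over the model governs the minimax error with no dimension factor (see also Juditsky and Nemirovski 2009). Whether the *local* modulus can be attained everywhere at once was studied by Cai and Low (2015) for convex functions and by Compton and Valiant (2025) for location estimation. To our knowledge, neither (II) nor (III) was known for linear submodels.

## 2. LOCAL ERROR

We allow further control variates. Let $\mathbf g=(g_1,\dots,g_l)^\top$ consist of the $m-1$ differences above and possibly other functions whose $\mu_0$-integrals are 0. The submodel is

$$\mathcal M=\Big\{\mu\ge0:\ \int q_*\,d\mu=1,\ \int\mathbf g\,d\mu=\mathbf 0,\ \int|q|\,d\mu<\infty\Big\}.$$

Single points are assumed measurable. Write $Z(\mu)=\int q\,d\mu$, $dP_\mu=q_*\,d\mu$, and $P_*=P_{\mu_0}$. The sum of the squared Hellinger distances for the $n$ draws is

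$$H(\mu)=\sum_{j=1}^m n_j\int q_j\big(\sqrt{d\mu}-\sqrt{d\mu_0}\big)^2=n\int\big(\sqrt{dP_\mu}-\sqrt{dP_*}\big)^2 .$$

For $r>0$, define

$$\omega^\pm(r)=\sup\{\pm[Z(\mu)-Z]:\mu\in\mathcal M,\ H(\mu)\le r\},\qquad \omega(r)=\max\{\omega^+(r),\omega^-(r)\}.$$

These quantities depend on $\mu_0$, which may be any member of $\mathcal M$. An interval is *valid* if it covers $Z(\mu)$ with probability at least .9 under every $\mu\in\mathcal M$. The following properties come from standard arguments (Le Cam 1973; Birgé 1983; Donoho and Liu 1991), which we give in the Appendix.

**Proposition 1.** (a) $\omega(ar)\le a\,\omega(r)$ for $a\ge1$.

(b) Under $\mu_0$, every valid interval has length at least $\omega(1)/16$ with probability greater than 1/2. For each $\mu_0$, some valid interval has length at most $10\,\omega(1)$ with probability greater than 1/2.

(c) Let $\eta=(q-\mathbf b^\top\mathbf g)/q_*-b_0$ for any $b_0$ and $\mathbf b$, and put $\sigma^2=\int\eta^2dP_*$ and $B=\sup_{\mathcal X}|\eta|$. Then

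$$\omega(r)\le2\sigma\sqrt{r/n}+Br/n.$$

If $\eta$ is the least squares residual in $L^2(P_*)$ and $rB^2\le n\sigma^2$, then $\sigma\sqrt{r/n}\le\omega(r)\le3\sigma\sqrt{r/n}$.

For the least squares residual, $\sigma^2/n$ is Tan's asymptotic variance. The short interval in (b) is tuned to $\mu_0$, so our question is what it costs to do without this tuning. One of $\omega^\pm$ can be infinite when $q/q_*$ is unbounded, as in Bahadur and Savage (1956). We therefore bound the two sides separately.

### 2.1 Illustration

Both of our examples use the following device. Given functions $h_1,\dots,h_{m-1}$ on a finite set and $\gamma>0$, put

$$q_j=1+\gamma h_j\quad(j<m),\qquad q_m=1-\frac{\gamma}{n_m}\sum_{j<m}n_jh_j .\tag{2}$$

Then $q_*\equiv1$, and $\mathcal M$ consists of the probability measures under which every $h_j$ has mean 0. Neither $\mathcal M$ nor $H$ depends on $\gamma$. We take $\gamma$ so small that all $q_j$ are positive and, under every $\mu\in\mathcal M$, the data are within total variation distance .01 of $n$ independent draws from $\mu$.

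Let $m=2$, $n\ge12$, and $\mathcal X=\{o,a,y\}$. Give $a$ mass $3/n$, give $y$ mass $1/(100n)$, and give $o$ the rest. Let $h_1$ take the values $1,-1,-C$ at $o,a,y$, where $C$ makes its mean 0. Let $q$ be the indicator of $a$, so that $Z=3/n$.

**Theorem 1.** In this example $\omega(1)\le4.5/n$. With probability at least .9, the restricted estimator and the regression estimator are well defined and equal to 1/2. Both therefore have loss factor at least $n/18$.

The state $y$ is rarely drawn, but it is what makes the constraint hold. Without it, the constraint can be met only by giving $o$ and $a$ equal mass. Suppose instead that mass is allowed at the unobserved $y$, and that $a$ is drawn $k\le n/3$ times. The likelihood is then maximized at $\hat\mu(\{a\})=(k/n)/(1-1/C)$. For $n=1000$ and $k=3$, the restricted estimate is .5 and the unrestricted estimate is .0030.

The order $n$ is the worst possible for an estimate of the form $Z(\mu)$ with $\mu\in\mathcal M$, because $H(\mu)\le2n$ and $\omega(2n)\le2n\,\omega(1)$.

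## 3. UNRESTRICTED LIKELIHOOD

Let $\hat P$ be the empirical distribution of the pooled sample. Up to a term free of $\mu$, the negative log-likelihood on $\mathcal M$ is

$$D(\mu)=\sum_{i=1}^n\log\frac{\hat P(\{x_i\})}{P_\mu(\{x_i\})}\ge0 .$$

Put $\Lambda=\inf_{\mathcal M}D$. The infimum need not be attained, so we call any $\hat\mu\in\mathcal M$ with $D(\hat\mu)\le\Lambda+1$ a *near maximizer*.

If $q_*+\hat\zeta^\top\mathbf g$ is positive on all of $\mathcal X$, then the measure behind (1) is the unique maximizer over $\mathcal M$; see (A.2). Under the assumptions of Tan (2004, thms. 3 and 5), $\mathbf g/q_*$ is bounded and $\hat\zeta\to0$, so this happens with probability tending to 1. Choosing the exact maximizer whenever it exists therefore preserves his asymptotic results.

### 3.1 A Wilks-Type Inequality

**Theorem 2.** For every design, allocation, and $\mu_0\in\mathcal M$,

$$E\,e^{\tau\Lambda}\le\Big(\frac6{1-\tau}\Big)^{l}\quad(0<\tau<1),\qquad \Pr(\Lambda\ge3.5\,l+2t)\le e^{-t}\quad(t>0).$$

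For $u>l\ge1$, the first bound gives $\Pr(\Lambda\ge u)\le(6eu/l)^le^{-u}$. In a regular problem with one sampler, $2\Lambda$ converges to $\chi^2_l$ (Owen 2001). Hence neither the order $l$ nor the exponential rate in $u$ can be improved. No such bound holds for the restricted likelihood, whose minimum of $D$ has order $n$ in Section 2.1.

For general moment constraints, mixing over the dual variable gives bounds with a term $l\log n$, which also hold sequentially (Agrawal, Koolen, and Juneja 2021). Bounds free of $n$, with better constants than ours, are known for the multinomial (Agrawal 2020) and for the mean of a nonnegative variable (Ming, Shen, and Wang 2026). Compton, Lugosi, Mourtada, Qian, and Zhivotovskiy (2026) obtained a related distribution-free bound on the local Hellinger entropy of mixtures. Our proof combines the shrinking argument of Blum and Kalai (1999) with a prior localized at the truth, as in Catoni (2007).

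### 3.2 Estimates and Intervals

**Theorem 3.** Let $t>0$. The following hold for every design, allocation, integrand, and $\mu_0\in\mathcal M$.

(a) Put $r=3.5\,l+3t+1$. With probability at least $1-3e^{-t}$, every near maximizer satisfies

$$-\omega^-(r)\le Z(\hat\mu)-Z\le\omega^+(r).$$

(b) Put $u=3.5(l+1)+2t$. The interval $\{Z(\mu):\mu\in\mathcal M,\ D(\mu)\le u\}$ covers $Z$ with probability at least $1-e^{-t}$. With probability at least $1-2e^{-t}$, it lies in $[Z-\omega^-(u+t),\ Z+\omega^+(u+t)]$.

Take $l=m-1$ and $t=\log30$. By Proposition 1(a), the estimator has loss factor at most $3.5m+8$. The interval is valid and, with probability at least .9, has length at most $(7m+21)\,\omega(1)$. Neither linear independence nor a finite variance is needed.

Maximizing over $\mathcal M$ requires knowledge of the functions away from the sample. One can avoid this, at the price of a larger modulus, by adding artificial states. The result is (1) with nonnegative mixture coefficients.

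**Corollary 1.** Let $\hat q$ maximize $\prod_i\hat q(x_i)$ over the convex hull of $q_1,\dots,q_m$. For $\mathbf a\in\mathbb R^m$, put $\eta_{\mathbf a}=(q-\sum_ja_jq_j)/q_*$ and

$$\sigma_{\mathbf a}^2=\int\eta_{\mathbf a}^2\,dP_*,\qquad B_{\mathbf a}=\max\Big\{\sup_{\mathcal X}|\eta_{\mathbf a}|,\ \max_j\frac{n|a_j|}{n_j}\Big\}.$$

For $t>0$ and $r=3.5m+3t$, with probability at least $1-3e^{-t}$,

$$\Big|\frac1n\sum_{i=1}^n\frac{q(x_i)}{\hat q(x_i)}-Z\Big|\le\inf_{\mathbf a}\Big\{2\sigma_{\mathbf a}\sqrt{r/n}+B_{\mathbf a}r/n\Big\}.$$

Taking $\mathbf a=\mathbf 0$ shows that this estimator is consistent as $m/n\to0$, uniformly over designs and integrands with $|q|\le q_*$. By Theorem 1, the estimator (1) is not.

## 4. LOWER BOUND

The factor $m$ in Theorem 3 does not appear asymptotically, and it disappears when the procedure is tuned to one measure. Nevertheless, no estimator can remove it.

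**Theorem 4.** There is an absolute constant $c>0$ with the following property. For every $m\ge4$ and all $n_1,\dots,n_m\ge1$, there are a state space with at most $10m^2$ points, positive functions $q_1,\dots,q_m$, and an integrand $q\ge0$ such that the following hold with $l=m-1$.

(a) For every estimator $T$, possibly randomized, there is a $\mu_0\in\mathcal M$ under which, with probability at least .4,

$$|T-Z|\ge\frac{cm}{r}\,\omega(r)\qquad\text{for all }r>0.$$

(b) For every valid interval, there is a $\mu_0\in\mathcal M$ under which its length is at least $cm\,\omega(1)$ with probability at least .6.

In both cases $0<\omega(r)<\infty$ for all $r>0$.

For $1\le r\le m$, Theorem 3 and Proposition 1(a) bound the error of the likelihood estimator by a constant times $(m/r)\,\omega(r)$, with probability at least .9. The two bounds thus agree in order over this whole range. The proof gives $c=1/120{,}000$; we have not optimized the constants.

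In the construction, the integral is carried by states that are almost never drawn. The constraints copy information about those states to more visible ones in coded form. Changing the integral changes many symbols of the code, which makes the local error small. Yet the few symbols in a typical sample say nothing about the integral. The code is the coset scheme that Ozarow and Wyner (1984) used for wiretap channels.

## 5. SUMMARY

For independent draws from $m$ samplers with known normalizing constants, the best worst-case loss relative to the local error has order $m$, whatever the sample size. Maximum likelihood attains this order if it may use unobserved states. Restricting it to the sample leaves the asymptotic variance unchanged in regular problems, but can raise the loss to order $n$.

Our examples use nearly collinear samplers that depend on $n$. They are consistent with Tan's theorems, and they leave room for smaller loss factors on well-conditioned designs. The best constant in the factor $m$ remains open. We have not treated unknown normalizing constants or dependent draws.

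## APPENDIX: PROOFS

Write $G=\mathbf g/q_*$, $f=q/q_*$, and $\lambda(h)=\int h\,d\lambda$. The bounds below are obtained through measurable random variables, so statements involving infima over $\mathcal M$ may be read with outer expectations and inner probabilities.

Let $\mathcal W$ be the smallest subspace of $\mathbb R^l$ with $P_\mu(G\in\mathcal W)=1$ for all $\mu\in\mathcal M$. Discard the points where $G\notin\mathcal W$, which changes no member of $\mathcal M$. For nonzero $\zeta\in\mathcal W$, the function $\zeta^\top G$ has mean 0 and is not almost surely 0 under some $P_\mu$. It is therefore negative somewhere. Hence $\mathbf 0$ is interior, relative to $\mathcal W$, to the convex hull of $G(\mathcal X)$. In particular, every point near $(1,\mathbf 0)$ in $\mathbb R\times\mathcal W$ equals $(\lambda(1),\lambda(G))$ for a finitely supported measure $\lambda\ge0$.

We use two inequalities repeatedly. For any function $v\ge0$ and $\mu\in\mathcal M$, independence and $y\le e^{y-1}$ give

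$$E_\mu\prod_iv(x_i)\le\exp\{n[P_\mu(v)-1]\}.\tag{A.1}$$

If $v$ is also positive on the sample, then

$$D(\mu)\ge\sum_i\log v(x_i)+n[1-P_\mu(v)].\tag{A.2}$$

To see this, apply $y\ge1+\log y$ to each term of $nP_\mu(v)\ge\sum_iv(x_i)P_\mu(\{x_i\})/\hat P(\{x_i\})$. When $v$ is positive everywhere, equality holds only for $dP_\mu=d\hat P/v$. The choice $v=1+\hat\zeta^\top G$ gives the uniqueness claim in Section 3.

### Proof of Theorem 2

*Step 1: duality.* Let $S$ be the set of functions $s=\zeta^\top G$, $\zeta\in\mathcal W$, with $s\ge-1$ on $\mathcal X$. It is compact and convex, contains 0, and has dimension $d\le l$. Put $\ell(s)=\sum_i\log[1+s(x_i)]$, and let $\hat s$ maximize $\ell$ on $S$. We show that $\Lambda\le\ell(\hat s)$.

For finitely supported $\lambda\ge0$, put $\tilde D(\lambda)=\sum_i\log[\hat P(\{x_i\})/\lambda(\{x_i\})]$. Let $I(w,y)$ be the infimum of $\tilde D$ subject to $\lambda(1)=w$ and $\lambda(G)=y$. The function $I$ is convex and at least $-n\log w$. It is finite near $(1,\mathbf 0)$, because there we can choose $\lambda$ to dominate a small multiple of $\hat P$. It thus has a subgradient $-n(\alpha,\zeta)$ at $(1,\mathbf 0)$, and

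$$\tilde D(\lambda)+n\lambda(\alpha+\zeta^\top G)\ge I(1,\mathbf 0)+n\alpha\qquad\text{for all such }\lambda.$$

Take $\lambda=\hat P+w\delta_x$ and let $w\to\infty$. This shows that $\alpha+\zeta^\top G$ is nonnegative on $\mathcal X$ and positive on the sample. Because $\zeta^\top G$ is negative somewhere unless $\zeta=\mathbf 0$, we have $\alpha>0$. Now take $d\lambda=d\hat P/(\alpha+\zeta^\top G)$ to obtain

$$\Lambda\le I(1,\mathbf 0)\le\ell(\zeta^\top G/\alpha)+n(\log\alpha+1-\alpha)\le\ell(\hat s).$$

If $d=0$, then $\Lambda=0$. Assume from now on that $d\ge1$.

*Step 2: two exponential moments.* For $s\in S$, put $\psi(s)=nP_*[(\sqrt{1+s}-1)^2]$, which is at most $2n$. Fix $0<\varepsilon<1$, and let $a=1/(1+\varepsilon)$ and $b=1-a=a\varepsilon$. For $y\ge0$,

$$y^a\le(2a-1)y+2b\sqrt y=1+a(y-1)-b(\sqrt y-1)^2$$

by the weighted arithmetic–geometric mean inequality. Also

$$\frac2{1+y}=1-\frac{y-1}2+\frac{(y-1)^2}{2(1+y)}\le1-\frac{y-1}2+(\sqrt y-1)^2 .$$

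Substitute $y=1+s$ and use (A.1) with $P_*(s)=0$. This gives

$$E\,e^{a\ell(s)}\le e^{-b\psi(s)},\qquad E\,e^{-\ell(s/2)}\le e^{\psi(s)}.\tag{A.3}$$

*Step 3: shrinking toward the maximizer.* Let $ds$ be $d$-dimensional Lebesgue measure on $S$. Put $V=\int_Se^{-b\psi}ds$, $d\pi=e^{-b\psi}ds/V$, and

$$W=\frac1V\int_Se^{a\ell(s)}\,ds,\qquad Y=-\int_S[\ell(s/2)+\psi(s)]\,d\pi(s).$$

By (A.3) and Jensen's inequality, $EW\le1$ and $Ee^Y\le1$.

The map $s\mapsto(1-\varepsilon)\hat s+\varepsilon s/2$ sends $S$ into itself with Jacobian $(\varepsilon/2)^d$. Concavity of $\ell$, followed by Jensen's inequality, gives

$$W\ge\Big(\frac\varepsilon2\Big)^de^{a(1-\varepsilon)\ell(\hat s)}\int_Se^{b[\ell(s/2)+\psi(s)]}\,d\pi(s)\ge\Big(\frac\varepsilon2\Big)^de^{a(1-\varepsilon)\ell(\hat s)-bY}.$$

Consequently,

$$(1-\varepsilon)\Lambda\le(1+\varepsilon)\,l\log(2/\varepsilon)+(1+\varepsilon)\log W+\varepsilon Y.$$

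Divide by $1+2\varepsilon$, so that the last two terms form a convex combination of $\log W$ and $Y$. With $\tau=(1-\varepsilon)/(1+2\varepsilon)$, we obtain

$$E\,e^{\tau\Lambda}\le(2/\varepsilon)^{l(1+\varepsilon)/(1+2\varepsilon)}.$$

The first claim follows because $2/\varepsilon=2(1+2\tau)/(1-\tau)\le6/(1-\tau)$. For $\varepsilon=1/4$, the bound is $Ee^{\Lambda/2}\le2^{5l/2}$. The second claim follows from Markov's inequality and $5\log2<3.5$. ∎

### A Separation Lemma

The following is a form of the Le Cam–Birgé test against a convex alternative.

**Lemma A.1.** Let $r>0$ and $z=Z+\omega^+(r)$. Suppose that some $\mu\in\mathcal M$ has $Z(\mu)>z$. Then there are a function $v\ge0$ and a number $A$, both nonrandom, such that

$$n[P_*(1/v)-1]\le A,\qquad n[1-P_\mu(v)]>A+r\quad\text{for all }\mu\in\mathcal M\text{ with }Z(\mu)>z.$$

*Proof.* Consider finite measures $\lambda\ge0$ that integrate $f$ and $G$, and put $\tilde H(\lambda)=n\int(\sqrt{d\lambda}-\sqrt{dP_*})^2$. This is convex in $\lambda$ and at most $n[1+\lambda(1)]$. The function

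$$F(w,y,\rho)=\sup\{\lambda(f):\lambda(1)=w,\ \lambda(G)=y,\ \tilde H(\lambda)\le\rho\}$$

is concave on $\mathbb R\times\mathcal W\times\mathbb R$, and $F(1,\mathbf 0,r)=z$ is finite. Mixing $P_*$ with a small proportion of a finitely supported measure shows that $F>-\infty$ near $(1,\mathbf 0,r)$. So $F$ has a supergradient $(\alpha,\zeta,\kappa)$ there, with $\kappa\ge0$:

$$\lambda(f)\le z+\alpha[\lambda(1)-1]+\zeta^\top\lambda(G)+\kappa[\tilde H(\lambda)-r].$$

If $\kappa=0$, then $Z(\mu)\le z$ throughout $\mathcal M$, contrary to assumption. Put

$$v=1-\frac{f-\alpha-\zeta^\top G}{n\kappa},\qquad A=\frac{z-\alpha}\kappa-r.$$

The supergradient inequality becomes $n\lambda(1-v)-\tilde H(\lambda)\le A$.

Taking $\lambda=w\delta_x$ with $w\to\infty$ gives $v(x)\ge0$. Next take $d\lambda=h^2dP_*$ with $h=\min(1/v,w)$. Because $vh\le1$,

$$(1-v)h^2-(h-1)^2=2h-vh^2-1\ge h-1.$$

Thus $n[P_*(h)-1]\le A$, and monotone convergence gives the first claim. The second follows from $n[1-P_\mu(v)]=[Z(\mu)-\alpha]/\kappa$ for $\mu\in\mathcal M$. ∎

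### Proof of Theorem 3

We first show that for fixed $r,t>0$, with probability at least $1-e^{-t}$,

$$\mu\in\mathcal M,\quad D(\mu)\le r-t\quad\Longrightarrow\quad Z(\mu)\le Z+\omega^+(r).\tag{A.4}$$

There is nothing to prove unless Lemma A.1 applies. In that case, put $U=-\sum_i\log v(x_i)$. By (A.1), $Ee^U\le e^A$, so $U\le A+t$ with probability at least $1-e^{-t}$. On this event, (A.2) gives $D(\mu)>-U+A+r\ge r-t$ whenever $Z(\mu)>z$. This proves (A.4). Replacing $q$ by $-q$ gives the corresponding lower bound.

(a) By Theorem 2, with probability at least $1-e^{-t}$ every near maximizer has $D(\hat\mu)\le3.5\,l+2t+1=r-t$. Apply (A.4) on both sides.

(b) The set is an interval because $D$ and $\mathcal M$ are convex. Apply Theorem 2 with the additional constraint function $q-Zq_*$. With probability at least $1-e^{-t}$, the infimum of $D$ over $\{\mu\in\mathcal M:Z(\mu)=Z\}$ is below $u$, so the interval covers $Z$. The inclusion follows from (A.4) on both sides with $r=u+t$. ∎

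### Proof of Proposition 1

(a) If $H(\mu)\le ar$, then by convexity $\mu_0+(\mu-\mu_0)/a$ belongs to $\mathcal M$ and has $H\le r$.

(b) The total variation distance between the laws of the data under $\mu$ and $\mu_0$ is at most $\sqrt{H(\mu)}$. If $H(\mu)\le1/16$, a valid interval therefore contains both $Z$ and $Z(\mu)$ with $\mu_0$-probability at least $.9+.65-1=.55$. Taking the supremum over $\mu$, its length is at least $\omega(1/16)\ge\omega(1)/16$ with that probability.

For the converse, take $r=5$. If Lemma A.1 does not apply, use $z$ as the upper endpoint. Otherwise use $z$ when $U\le A+r/2$, and $+\infty$ when $U>A+r/2$. By (A.1) and the lemma, the first event has probability at most $e^{-r/2}<.1$ under any $\mu$ with $Z(\mu)>z$. The second has probability at most $e^{-r/2}$ under $\mu_0$. Define the lower endpoint in the same way. The interval is valid, and with $\mu_0$-probability at least .8 its length is at most $2\omega(5)\le10\,\omega(1)$.

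(c) With $\Delta=\sqrt{dP_\mu}-\sqrt{dP_*}$, we have

$$Z(\mu)-Z=\int\eta\,d(P_\mu-P_*)=2\int\eta\,\Delta\sqrt{dP_*}+\int\eta\,\Delta^2 .$$

The Cauchy–Schwarz inequality gives the upper bounds. For the lower bound, assume that $\sigma>0$, and take $d\mu=(1+\theta\eta)\,d\mu_0$ with $\theta=\sqrt{r/n}/\sigma$. Then $\theta B\le1$, and $\mu\in\mathcal M$ by orthogonality of the residual. Moreover, $H(\mu)\le n\theta^2\sigma^2=r$ and $Z(\mu)-Z=\theta\sigma^2$. ∎

### Proof of Corollary 1

Take $l=m-1$, and add $m$ states of $\mu_0$-mass 0. At the $j$th, let $q_j=1$, and let $q$ and the other samplers vanish. Optimality of $\hat q$ gives

$$\delta_j:=1-\frac1n\sum_i\frac{q_j(x_i)}{\hat q(x_i)}\ge0.$$

Let $\hat\mu$ equal $\hat P/\hat q$ on the sample and have mass $\delta_j$ at the $j$th new state. It belongs to the enlarged submodel, $Z(\hat\mu)$ is the stated estimator, and $D(\hat\mu)=\sum_i\log[\hat q(x_i)/q_*(x_i)]$. By (A.2) with $v=\hat q/q_*$, it minimizes $D$. Apply Theorem 3(a) and Proposition 1(c) on the enlarged space, noting that $\eta_{\mathbf a}=-na_j/n_j$ at the $j$th new state. ∎

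### Proof of Theorem 1

If $H(\mu)\le1$, then $|\sqrt{n\mu(\{a\})}-\sqrt3|\le1$. Hence $\omega(1)\le(2\sqrt3+1)/n<4.5/n$.

The set of observed states is exactly $\{o,a\}$ with probability at least

$$1-e^{-3}-(.26)^{12}-.01-.01>.9.$$

The four terms account for missing $a$, missing $o$, drawing $y$, and the approximation following (2). On this event, the only member of $\mathcal M$ supported on the sample gives mass 1/2 to each state. Also $q=(1-h_1)/2$ on the sample, so the regression fit is exact and has intercept 1/2. Both estimators err by $1/2-3/n\ge1/4\ge(n/18)\,\omega(1)$. ∎

### Proof of Theorem 4

*Step 1: the code.* For every $k\ge1$, we construct sets $\mathcal C_0,\mathcal C_1\subset\{0,1\}^k$ with two properties.

1. Every word of $\mathcal C_0$ is at Hamming distance greater than $k/10$ from every word of $\mathcal C_1$.
2. Any set of at most $k/10$ coordinates of a uniformly chosen word of either set is uniformly distributed.

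A Hamming ball of radius $k/10$ has $N\le2^{.47k}$ points, by the binary entropy bound. Let $\mathcal A$ be a maximal subspace of $\mathbb F_2^k$ whose nonzero words all have weight greater than $k/10$. By maximality, the balls around its words cover the space, so $|\mathcal A|N\ge2^k$.

Put $\mathcal C_0=\mathcal A^\perp$, so that $|\mathcal C_0|\le N$. Because $N^2<2^k$, some word is at distance greater than $k/10$ from $\mathcal C_0$. Let $\mathcal C_1$ be its coset. Property 1 follows. If $\mathcal C_0$ failed to project onto some set of at most $k/10$ coordinates, then $\mathcal A$ would contain a nonzero word supported on that set. This is impossible, and property 2 follows. Write $\mathcal C=\mathcal C_0\cup\mathcal C_1$.

*Step 2: the problem.* Let

$$k=\min\{\lfloor m/2\rfloor-1,\ \lceil2\log_2(10m)\rceil\},\qquad J=\Big\lfloor\frac{m-1}{2k+1}\Big\rfloor,\qquad p=\frac1{1000n}.$$

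Then $J\ge1$, and $m\le(J+1)(2k+1)\le6Jk$.

The state space has a point $o$ and $J$ blocks. Block $j$ contains symbol states $a_{jib}$, for $1\le i\le k$ and $b\in\{0,1\}$, and word states $y_{jw}$, for $w\in\mathcal C$. The number of states is at most

$$1+2Jk+2J\,2^{k/2}\le m+\frac{2m}3\cdot10\sqrt2\,m\le10m^2.$$

On probability measures $\mu$, impose the constraints

$$\sum_{w}\mu(\{y_{jw}\})=\frac pJ,\qquad \mu(\{a_{jib}\})=J\sum_{w:\,w_i=b}\mu(\{y_{jw}\})$$

for all $j,i,b$. These are $J(2k+1)\le m-1$ conditions, each stating that some function has mean 0. Pad the list with zero functions and define the samplers by (2). Let $q=1/p$ at the states $y_{jw}$ with $w\in\mathcal C_1$, and $q=0$ elsewhere.

Because $(Jk+1)p<1$, the members of $\mathcal M$ correspond exactly to lists $(\theta_1,\dots,\theta_J)$ of probability distributions on $\mathcal C$, with

$$\mu(\{y_{jw}\})=\frac pJ\,\theta_j(\{w\}),\qquad \mu(\{a_{jib}\})=p\,\theta_j(\{w:w_i=b\}),\qquad Z(\mu)=\frac1J\sum_j\theta_j(\mathcal C_1).$$

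For $z\in\{0,1\}$, let $\mathcal M_z$ consist of the measures for which each $\theta_j$ is a point mass at some $w^j\in\mathcal C_z$. These measures have integral $z$.

*Step 3: the local error.* Let $\mu_0\in\mathcal M_z$. It gives no mass to $a_{jib}$ when $b\ne w^j_i$. Keeping only these states in $H$, and using property 1, we obtain for every $\mu\in\mathcal M$

$$H(\mu)\ge np\sum_j\sum_w\theta_j(\{w\})\,\mathrm{dist}(w,w^j)\ge\frac{k}{10^4}\sum_j\theta_j(\mathcal C_{1-z})=\frac{Jk}{10^4}\,|Z(\mu)-z|.$$

Mixing $\mu_0$ with a small proportion of a member of $\mathcal M_{1-z}$ shows that $\omega(r)>0$. Therefore

$$0<\omega(r)\le\frac{60{,}000\,r}{m}\qquad\text{for all }r>0.\tag{A.5}$$

*Step 4: the information in the sample.* Let $Q_z$ be the law of the data when $\mu_0$ is uniform on $\mathcal M_z$. First suppose that the $n$ draws are independent from $\mu_0$ itself.

Define the *type* of a draw to be $o$, the pair $(j,i)$ if the draw is $a_{jib}$, or $j$ if it is $y_{jw}$. The law of the sequence of types is the same throughout $\mathcal M_0\cup\mathcal M_1$. Call the sequence *good* if no word state is drawn and each block receives at most $k/10$ draws. Given a good sequence, the data are determined by at most $k/10$ coordinates of each of the independent words $w^j$. By property 2, their conditional law is the same for $z=0$ and $z=1$.

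A word state is drawn with probability at most $np=.001$. The number of draws at the symbol states of one block is binomial with mean $k/1000$. If $k=\lfloor m/2\rfloor-1$, then $J=1$, and by Markov's inequality this number exceeds $k/10$ with probability at most .01. Otherwise $2^{k/2}\ge10m$, and Chernoff's bound shows that some block exceeds $k/10$ with probability at most

$$J(e/100)^{k/10}\le m\,2^{-k/2}\le.1.$$

So the sequence is good with probability at least .899. Returning to the samplers (2) changes each law by at most .01. Hence $Q_0$ and $Q_1$ are within total variation distance .13.

*Step 5: conclusion.* For any estimator $T$,

$$Q_0(T\ge1/2)+Q_1(T<1/2)\ge.87.$$

Thus $|T-Z|\ge1/2$ with probability at least .43 under some $\mu_0\in\mathcal M_0\cup\mathcal M_1$. By (A.5), this proves (a) with $c=1/120{,}000$.

Under $Q_0$, a valid interval contains 0 with probability at least .9 and contains 1 with probability at least .77. Its length is therefore at least 1 with probability at least .67 under some $\mu_0\in\mathcal M_0$. By (A.5), this proves (b). ∎
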